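# Principal Component Analysis of High Frequency Data Without Time Regularity of the Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing central limit theorems for realized eigenvalues require time regularity of the whole spot covariance matrix. We show that only its eigenprojections need it. We consider a process of fixed dimension, sampled on a regular grid without noise, with locally bounded drift and volatility and with jumps of activity index below one. Suppose that groups of eigenvalues stay separated and that their eigenprojections are semimartingales with locally bounded volatility. Then a clipped jackknife estimates the integrated eigenvalue sum of each group at the parametric rate, with the asymptotic variance found by Aït-Sahalia and Xiu. The eigenvalues need only be progressively measurable, and they may depend on past prices. This follows from an extension of those authors' theorem on spectral functions. If volatility is nondegenerate and independent of the driving Brownian motion, a second estimator has the same limit when the eigenprojections are Hölder of order greater than 1/4. The threshold 1/4 is sharp. For a $C^2$ spectral function that is not affine in the eigenvalues, no rate is attainable over all continuous eigenvalue paths, even with constant eigenvectors.

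KEYWORDS: High Frequency, Spectral Function, Eigenvalue, Eigenprojection, Rough Volatility, Jackknife.

JEL CODES: C13, C14, C58.

## 1 Introduction

Principal component analysis (PCA) describes a covariance matrix by a set of directions and the variance along each of them. For asset returns both change over time. Aït-Sahalia and Xiu (2015), henceforth AX, therefore base high frequency PCA on integrals $\int_0^T F(c_s)ds$, where $c$ is the spot covariance matrix and $F$ is a function of its eigenvalues. Their main result, Theorem 2, is a stable central limit theorem at rate $\Delta_n^{-1/2}$, where $\Delta_n$ is the sampling interval.

That theorem assumes that $c$ is an Itô semimartingale. It thus imposes the same time regularity on the directions and on the variances. The restriction on the variances is substantial. It excludes the rough volatility models of Gatheral, Jaisson, and Rosenbaum (2018), as well as volatility jumps at scheduled times. No such restriction is needed when $F$ is linear, see Jacod and Protter (2011, Section 5.4).

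We show that it is not needed for eigenvalues either. If groups of eigenvalues are separated and their eigenprojections are semimartingales with locally bounded volatility, the limit of AX can be attained for any locally bounded, progressively measurable eigenvalues (Corollary 1). We assume no Hurst index, modulus of continuity, or model of the leverage effect. Like AX, we work in fixed dimension, without microstructure noise, and with jumps of activity index below one.

The reason is geometric. On a convex set of matrices with the same ordered eigenprojections, an eigenvalue sum is linear and its gradient is constant. Motion of $c$ within such a set does not distort local averages. Theorem 1 establishes the central limit theorem for any $C^2$ function $F$ when the irregular motion of $c$ is confined to sets of this kind. The hypotheses of Theorem 2 of AX give the special case in which these sets are points.

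Two difficulties remain. First, blocks of $k$ returns produce biases of orders $1/k$ and $k\Delta_n$, whose coefficients do depend on the irregular eigenvalues. These coefficients can be approximated by locally constant ones, but at no particular rate. We therefore take $k\asymp\Delta_n^{-1/2}$, the one order at which an approximation without a rate suffices, and cancel both biases by a jackknife. Second, at this block length a single jump of an eigenprojection causes an error of order $\sqrt{\Delta_n}$. The eigenvalues need not have one-sided limits at that time, so the error need not have an expansion. We remove it by clipping the jackknife to a shrinking interval around an estimate from shorter blocks.

We also determine how much regularity of the eigenprojections is needed when volatility is nondegenerate and there is no leverage. Hölder continuity of order $\alpha>1/4$ suffices, again with no regularity of the eigenvalues (Theorem 2). Order $1/4$ does not suffice for any estimator. Finally, among $C^2$ functions of simple eigenvalues, only the affine ones can be estimated at a guaranteed rate without eigenvalue regularity (Corollary 2).

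The closest earlier work concerns general volatility functionals. Jacod and Rosenbaum (2013) introduced the bias-corrected estimator on which AX build. Jacod and Rosenbaum (2015) identified the biases at $k\asymp\Delta_n^{-1/2}$. Li, Liu, and Xiu (2019) removed them with a multiscale jackknife, and our three-scale combination is their device. Figueroa-López, Pang, and Wu (2024) allow general kernels, while Chen (2018) and Chen, Mykland, and Zhang (2020) treat PCA with noise. These papers take $c$ to be a semimartingale. Li and Liu (2021) add long-memory components, such as fractional Brownian motion with Hurst index above 1/2. They also give efficiency bounds, following Clément, Delattre, and Gloter (2013) and Renault, Sarisoy, and Werker (2017). In work on rank tests, Reiß and Winkelmann (2023) show that a spectral gap reduces the distortion of eigenvalues by local averaging.

Our second estimator draws on three further ideas. Koltchinskii and Lounici (2016) describe the special structure of the bias of a Gaussian sample eigenprojection. McWeeny (1960) uses the polynomial $3A^2-2A^3$ to improve an approximate projection, and we use multilinear versions of it and of its higher order analogues. Products of independent estimates are a standard tool for removing higher order bias, see Robins, Li, Tchetgen, and van der Vaart (2008) and Chang and Kuchibhotla (2026). The threshold 1/4 is familiar from quadratic functionals, see Bickel and Ritov (1988). Here it applies to the eigenprojections alone.

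Section 2 describes the model and the geometry. Section 3 contains the estimators and results, and Section 4 discusses their scope. Appendix A gives all proofs.

## 2 The Setup

### 2.1 Notation

The space $\mathcal M_d$ of symmetric $d\times d$ matrices has inner product $\langle A,B\rangle=\mathrm{Tr}(AB)$. All norms are Euclidean, and $\mathbb I$ is the identity. For a real function $F$ on $\mathcal M_d$, we write $\nabla F(x)\in\mathcal M_d$ for the gradient and $\nabla^2F(x)[e]$ for the Hessian quadratic form evaluated at $e$. For a time interval $I$, set
$$\mathrm{av}_I\,\phi=\frac1{|I|}\int_I\phi_s\,ds,\qquad \mathrm{osc}(\phi,I)=\sup_{s,t\in\bar I}\|\phi_t-\phi_s\|.$$

The horizon $T$ is fixed and $\Delta_n\to0$. A *localizing sequence* is an increasing sequence of stopping times with $\mathbb P(\tau_j>T)\to1$. A process is *locally bounded* if, for such a sequence, it is bounded by a constant on each set $\{t<\tau_j,\ t\le T\}$. Stable convergence in law is written $\xrightarrow{\mathcal L-s}$. The constant $K$ may change between occurrences.

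### 2.2 Eigenvalues and Eigenprojections

Let $\lambda_1(x)\ge\dots\ge\lambda_d(x)$ be the eigenvalues of $x\in\mathcal M_d$. Fix $0=g_0<g_1<\dots<g_r=d$ with $r\ge2$, and define
$$S_p=\{g_{p-1}+1,\dots,g_p\},\qquad \Lambda_p(x)=\sum_{j\in S_p}\lambda_j(x),\qquad \mathrm{gap}(x)=\min_{1\le p<r}\big(\lambda_{g_p}(x)-\lambda_{g_p+1}(x)\big).$$
If $\mathrm{gap}(x)>0$, let $P_p(x)$ be the orthogonal projection on the span of the eigenvectors indexed by $S_p$. Otherwise set $P_p(x)=0$. Write $\Lambda=(\Lambda_p)_{p\le r}$ and $P=(P_p)_{p\le r}$.

On $\{\mathrm{gap}>0\}$ both maps are $C^\infty$, with $\nabla\Lambda_p=P_p$ and $\Lambda_p(x)=\langle P_p(x),x\rangle$, see Kato (1995, Chapter II). Since $P$ is also bounded, for each $C$ there is a $K$ such that
$$\|P(x')-P(x)\|\le K\|x'-x\|\quad\text{for all }x'\in\mathcal M_d,\quad\text{if }\|x\|\le C\text{ and }\mathrm{gap}(x)\ge1/C.\tag{1}$$

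### 2.3 Dynamics of the Variable

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, let $X=X'+X''$ be an adapted càdlàg process in $\mathbb R^d$, where
$$X'_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad X''_t=\sum_{0<s\le t}(X_s-X_{s-}),\qquad c_t=\sigma_t\sigma_t^\intercal.\tag{2}$$
The $(\mathcal F_t)$-Brownian motion $W$ may have any finite dimension, so it can include the Brownian motions that drive volatility. We observe $X_{i\Delta_n}$ for $i\Delta_n\le T$.

**Definition 1.** An adapted càdlàg process $\theta$ is *regular* if $\theta_t=\int_0^t\tilde\sigma_s\,dW_s+Z_t$, where $\tilde\sigma$ is progressively measurable and locally bounded, and
$$\sum_I\big(\mathrm{osc}(Z,I)\wedge\varepsilon_n\big)^2\xrightarrow{p}0\tag{3}$$
for all positive deterministic sequences $\ell_n\to0$ and $\varepsilon_n\to0$. The sum runs over the intervals $I=[(i-1)\ell_n,i\ell_n]\cap[0,T]$.

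**Lemma 1.** *The following processes are regular, as are their sums:*

*(a) any semimartingale whose continuous martingale part is $\int\tilde\sigma\,dW$ with $\tilde\sigma$ locally bounded;*

*(b) any adapted càdlàg process of finite $q$-variation for some $q<2$.*

*Moreover, (3) implies $\sum_I(\mathrm{osc}(Z,I)\wedge1)^2=O_p(1)$.*

Part (a) puts no restriction on the jumps. Part (b) covers fractional Brownian motion with Hurst index above 1/2.

### 2.4 Flat Directions of Spectral Functions

Let $F$ be a vector-valued function that is $C^2$ on an open set $\mathcal U\subset\mathcal M_d$. Let $\Psi(\theta,y)\in\mathcal M_d$ be a $C^1$ function on a product of two Euclidean spaces. We will write $c_t=\Psi(\theta_t,y_t)$ and require regularity of $\theta$ only.

**Definition 2.** A compact set $\mathcal Z$ of pairs $(\theta,y)$ is *flat* for $(F,\Psi)$ if there are $\rho>0$ and a compact $\mathcal K\subset\mathcal U$ with the following property. For each $(\theta,y)\in\mathcal Z$, the convex hull
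$$\mathcal L(\theta)=\mathrm{conv}\{\Psi(\theta,y'):(\theta',y')\in\mathcal Z,\ \|\theta'-\theta\|\le\rho\}$$
lies in $\mathcal K$, and $\nabla F$ is constant on it.

**Lemma 2.** *Let $\Psi(\theta,y)=\sum_{p=1}^r\theta_p\,y\,\theta_p$ for $\theta\in\mathcal M_d^r$ and $y\in\mathcal M_d$. Then $\Psi(P(x),x)=x$ on $\mathcal U=\{\mathrm{gap}>0\}$. For every $C\ge1$, the set*
$$\mathcal Z_C=\{(P(x),x):\|x\|\le C,\ \mathrm{gap}(x)\ge1/C\}$$
*is flat for $(\Lambda,\Psi)$ with $\rho=1/(3C)$. Every $z\in\mathcal L(\theta)$ satisfies $P(z)=\theta$, $\|z\|\le C$ and $\mathrm{gap}(z)\ge1/(2C)$.*

**Example 1 (Any Smooth Function).** Take $\Psi(\theta,y)=\theta$. Each $\mathcal L(\theta)$ is a point, so $\mathcal K\times\{0\}$ is flat for every $F$ and every compact $\mathcal K\subset\mathcal U$.

**Example 2 (Homogeneous Functions).** Let $F$ be positively homogeneous of degree one on an open cone $\mathcal U$, and take $\Psi(\theta,y)=y\theta$ with scalar $y$. The gradient is constant along rays, so every compact subset of $\mathcal U\times(0,\infty)$ is flat. This covers $\|x\|$ and $\det(x)^{1/d}$ on the positive definite cone.

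## 3 Estimators and Asymptotic Theory

### 3.1 Assumptions

**Assumption 1.** *The processes $b$ and $\sigma$ are progressively measurable and locally bounded. For some $\gamma\in(0,1)$, $\sum_{s\le T}\|X_s-X_{s-}\|^\gamma<\infty$ almost surely.*

**Assumption 2.** *The function $F$ is Borel and locally bounded on $\mathcal M_d$, and $C^2$ on an open set $\mathcal U$. We have $c_t=\Psi(\theta_t,y_t)$, where $\Psi$ is $C^1$, $\theta$ is regular, and $y$ is progressively measurable. There are a localizing sequence $(\tau_j)$ and sets $\mathcal Z_j$, flat for $(F,\Psi)$, such that $(\theta_t,y_t)\in\mathcal Z_j$ for $t<\tau_j$.*

The estimator will not use $\Psi$, $\theta$ or $y$. For $F=\Lambda$, Lemma 2 shows that Assumption 2 follows from Assumption 1 and the next condition.

**Assumption 3.** *The process $1/\mathrm{gap}(c_t)$ is locally bounded, and $P(c_t)$ is regular.*

### 3.2 Realized Spectral Functions

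An *$h$-block* is an interval $((j-1)h\Delta_n,jh\Delta_n]\subset[0,T]$. For a block $I$, put
$$\widehat c_I=\frac1{|I|}\sum_{i:\,i\Delta_n\in I}(\Delta_i^nX)(\Delta_i^nX)^\intercal1_{\{\|\Delta_i^nX\|\le u_n\}},\qquad \Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}.\tag{4}$$
Choose an integer $m_n$, a multiple $k_n$ of $m_n$, and levels $u_n$ and $\eta_n$ such that
$$m_n\asymp\Delta_n^{-\varsigma},\quad k_n\asymp\Delta_n^{-1/2},\quad u_n\asymp\Delta_n^\varpi,\quad\eta_n\asymp m_n^{-1/3},\qquad\varsigma\in\Big(\frac\gamma2,\frac12\Big),\quad\varpi\in\Big[\frac{1-\varsigma}{2-\gamma},\frac12\Big).\tag{5}$$

We call the $4k_n$-blocks *windows* and write $\ell_n=4k_n\Delta_n$ for their length. For a window $B$, let $A_B(h)$ be the average of $F(\widehat c_I)$ over the $h$-blocks $I\subset B$. Define, componentwise,
$$J_B=5A_B(2k_n)-2A_B(k_n)-2A_B(4k_n),\qquad J_B^*=\mathrm{median}\{A_B(m_n)-\eta_n,\ J_B,\ A_B(m_n)+\eta_n\}.\tag{6}$$
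The weights in $J_B$ sum to one and cancel terms proportional to $h$ or $1/h$. Let $\mathcal R_n$ be the set of $m_n$-blocks after the last window. The estimator is
$$\widehat V_n(F)=\ell_n\sum_BJ_B^*+m_n\Delta_n\sum_{I\in\mathcal R_n}F(\widehat c_I).\tag{7}$$

**Theorem 1.** *Under Assumptions 1 and 2 and the choices (5),*
$$\frac1{\sqrt{\Delta_n}}\Big(\widehat V_n(F)-\int_0^TF(c_s)\,ds\Big)\xrightarrow{\mathcal L-s}\mathcal W.$$
*The limit is defined on an extension of the probability space. Given $\mathcal F$, it is centered Gaussian with covariances*
$$\Sigma_{pq}=2\int_0^T\mathrm{Tr}\big(\nabla F_p(c_s)\,c_s\,\nabla F_q(c_s)\,c_s\big)\,ds.\tag{8}$$

**Remark 1.** Formula (8) is (11) of AX in matrix form. Their Assumption 1, read with their footnote 2, gives our Assumption 1 and makes $c$ a semimartingale with locally bounded volatility. After enlarging $W$ if necessary, $c$ is regular by Lemma 1. Their Assumptions 2 and 3 then give our Assumption 2 through Example 1, with $F$ extended by zero outside the positive semidefinite cone. So Theorem 1 applies whenever their Theorem 2 does, and it has the same limit. The estimator is different.

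The variance can be estimated as follows.

**Proposition 1.** *Under the conditions of Theorem 1,*
$$2m_n\Delta_n\sum_I\mathrm{Tr}\big(\nabla F_p(\widehat c_I)\,\widehat c_I\,\nabla F_q(\widehat c_I)\,\widehat c_I\big)\xrightarrow{p}\Sigma_{pq},$$
*where the sum runs over the $m_n$-blocks with $\widehat c_I\in\mathcal U$ and $\|\nabla F(\widehat c_I)\|^2\le1/\eta_n$.*

### 3.3 Realized Eigenvalues

**Corollary 1.** *Under Assumptions 1 and 3 and the choices (5),*
$$\frac1{\sqrt{\Delta_n}}\Big(\widehat V_n(\Lambda)-\int_0^T\Lambda(c_s)\,ds\Big)\xrightarrow{\mathcal L-s}\mathcal W^\lambda.$$
*Given $\mathcal F$, the components of $\mathcal W^\lambda$ are independent centered Gaussian variables with variances*
$$2\int_0^T\sum_{j\in S_p}\lambda_j(c_s)^2\,ds,\qquad p=1,\dots,r.\tag{9}$$
*Under Assumption 1 and (5) alone, (9) is consistently estimated by $2m_n\Delta_n\sum_I\sum_{j\in S_p}\lambda_j(\widehat c_I)^2$, with $I$ running over all $m_n$-blocks.*

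A group of size one gives a simple eigenvalue. If the eigenvalues within each group coincide, dividing $\Lambda_p$ by $|S_p|$ gives the covariance (16) of AX. We do not require them to coincide.

**Example 3 (A Factor Model).** Let $c_t=\beta_t\Omega_t\beta_t^\intercal+v_t\mathbb I$ with $g<d$ factors. This is the covariance structure of the simulations in AX. Suppose that $\beta$ is a semimartingale as in Lemma 1(a), and that $(\beta^\intercal\beta)^{-1}$, $\Omega$, $\Omega^{-1}$ and $v$ are locally bounded. For the groups $\{1,\dots,g\}$ and $\{g+1,\dots,d\}$, we have $P_1(c)=\beta(\beta^\intercal\beta)^{-1}\beta^\intercal$, so Assumption 3 holds by Itô's formula. Corollary 1 gives inference on the variation explained by the first $g$ components together, whatever the dynamics of the factor covariance $\Omega$ and the idiosyncratic variance $v$. It need not cover these $g$ eigenvalues separately, because their eigenvectors move with $\Omega$.

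**Example 4 (A Common Volatility Level).** Let $c_t=v_t\Omega_t$, where $\Omega$ is a semimartingale as in Lemma 1(a) and $v$ is a positive, progressively measurable scalar process. Suppose that $v$, $1/v$ and $1/\mathrm{gap}(\Omega)$ are locally bounded. Then $P(c)=P(\Omega)$ and Assumption 3 holds. If the groups are singletons, every eigenvalue is covered.

### 3.4 Realized Eigenvalues with Rough Eigenprojections

Without leverage, the eigenprojections may also be rougher than a semimartingale.

**Assumption 4.** *The process $\sigma$ is $\mathcal F_0\otimes\mathcal B([0,T])$-measurable. For some $\alpha\in(0,1/2]$ and a finite $\mathcal F_0$-measurable $C\ge1$, we have for all $s,t\le T$*
$$\|c_t\|\le C,\qquad\lambda_d(c_t)\ge1/C,\qquad\mathrm{gap}(c_t)\ge1/C,\qquad\|P(c_t)-P(c_s)\|\le C|t-s|^\alpha.$$

The first condition makes volatility independent of $W$. The drift and the jumps may still depend on $W$.

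For an integer $\nu\ge2$ and matrices $A_1,\dots,A_{2\nu-1}$, define the majority polynomial
$$\mathrm{Maj}(A_1,\dots,A_{2\nu-1})=\sum_{S\subset\{1,\dots,2\nu-1\},\ |S|\ge\nu}A_1^SA_2^S\cdots A_{2\nu-1}^S,$$
where $A_i^S=A_i$ for $i\in S$ and $A_i^S=\mathbb I-A_i$ otherwise. For $\nu=2$ it equals $A_1A_2+A_1A_3+A_2A_3-2A_1A_2A_3$.

Let $I_1,I_2,\dots$ be the $h_n$-blocks and write $\widehat c_j=\widehat c_{I_j}$. Set
$$\widehat G_{p,j}=\mathrm{Maj}\big(P_p(\widehat c_{j-1}),\dots,P_p(\widehat c_{j-2\nu+1})\big),\qquad\check V_{n,p}=h_n\Delta_n\sum_{j\ge2\nu}\mathrm{Tr}\big(\widehat G_{p,j}\,\widehat c_j\big).\tag{10}$$
Neighboring blocks may have very different eigenvalues, and hence different biases in $P_p(\widehat c_j)$. The polynomial suppresses these biases without requiring them to be alike.

**Theorem 2.** *Suppose Assumptions 1 and 4 hold with $\alpha>1/4$. Choose*
$$h_n\asymp\Delta_n^{-\kappa},\quad0<\kappa<1-\frac1{4\alpha},\qquad\nu>\frac1\kappa,\qquad u_n\asymp\Delta_n^\varpi,\quad\varpi\in\Big[\frac1{4-2\gamma},\frac12\Big).$$
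*Then, with $\mathcal W^\lambda$ as in Corollary 1,*
$$\frac1{\sqrt{\Delta_n}}\Big(\check V_n-\int_0^T\Lambda(c_s)\,ds\Big)\xrightarrow{\mathcal L-s}\mathcal W^\lambda.$$

### 3.5 Limits to Estimation

The theorems above concern a fixed process. The following converse does too: the unfavorable path does not change with $n$.

**Proposition 2.** *Let a real function $F$ be $C^2$ near a positive definite matrix $x$, and suppose $\nabla^2F(x)[v]\ne0$ for some $v\in\mathcal M_d$. For all sufficiently small $\varepsilon_0>0$ there is a $K_0>0$ with the following property. Given any estimators $V_n$ and any positive sequence $a_n\to0$, there is a deterministic continuous $\phi:[0,T]\to[-\varepsilon_0,\varepsilon_0]$ such that, for $c_t=x+\phi(t)v$ and $X_t=\int_0^tc_s^{1/2}dW_s$,*
$$\limsup_{n\to\infty}\ \max_\pm\ \mathbb P\Big(\pm\Big(V_n-\int_0^TF(c_s)\,ds\Big)\ge K_0a_n^2\Big)\ge\frac12.\tag{11}$$
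*If $a_n=\Delta_n^\alpha$ with $0<\alpha<1$, then $\phi$ can be taken Hölder of order $\alpha$.*

**Corollary 2.** *(i) Let $F=f\circ\lambda$, where $f$ is $C^2$ and not affine on $\{x_1>\dots>x_d>0\}$. For any estimators and any positive $\varepsilon_n\to0$, the error in estimating $\int_0^TF(c_s)ds$ fails to be $O_p(\varepsilon_n)$ for some deterministic continuous $c$ with constant eigenvectors and distinct positive eigenvalues.*

*(ii) No estimator of $\int_0^T\Lambda_1(c_s)ds$ has a centered Gaussian limit at rate $\Delta_n^{-1/2}$ for every deterministic $c$ satisfying Assumption 4 with $\alpha=1/4$. For $\alpha<1/4$, no estimator has error $O_p(\sqrt{\Delta_n})$ for every such $c$.*

If $f$ is affine, Corollary 1 with singleton groups applies to it under Assumptions 1 and 3. Part (i) therefore identifies exactly the $C^2$ spectral functions for which regularity of simple eigenvalues can be dropped.

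## 4 Conclusions

For separated groups of eigenvalues, the central limit theorem of high frequency PCA requires time regularity only of the eigenprojections. Semimartingale eigenprojections with locally bounded volatility suffice under arbitrary leverage. For nondegenerate volatility without leverage, the exact requirement on the Hölder scale is an exponent above 1/4. In both cases the asymptotic variance is the same as when the whole covariance matrix is a semimartingale.

We have kept the eigenvalue gap, the fixed dimension, and the noise-free synchronous sampling of AX. The limit theorems are for a fixed process, and we make no claim about uniformity or finite sample accuracy. We have also not determined the least regularity of the eigenprojections that suffices under leverage.

## References

Aït-Sahalia, Y., and D. Xiu (2015): "Principal Component Analysis of High Frequency Data," Working Paper 15-39, version of October 5. Published in *Journal of the American Statistical Association*, 114 (2019), 287–303. Our numbering refers to the working paper.

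Bickel, P. J., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

Chang, W., and A. K. Kuchibhotla (2026): "Sharp Debiasing for Smooth Functional Estimation in Banach Spaces," arXiv:2604.01470.

Chen, D., P. A. Mykland, and L. Zhang (2020): "The Five Trolls under the Bridge: Principal Component Analysis with Asynchronous and Noisy High Frequency Data," *Journal of the American Statistical Association*, 115, 1960–1977.

Chen, R. Y. (2018): "Inference for Volatility Functionals of Multivariate Itô Semimartingales Observed with Jump and Noise," arXiv:1810.04725.

Clément, E., S. Delattre, and A. Gloter (2013): "An Infinite Dimensional Convolution Theorem with Applications to the Efficient Estimation of the Integrated Volatility," *Stochastic Processes and their Applications*, 123, 2500–2521.

Dellacherie, C., and P.-A. Meyer (1982): *Probabilities and Potential B*. North-Holland.

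Figueroa-López, J. E., J. Pang, and B. Wu (2024): "Estimation of Integrated Volatility Functionals with Kernel Spot Volatility Estimators," arXiv:2407.09759.

Gatheral, J., T. Jaisson, and M. Rosenbaum (2018): "Volatility Is Rough," *Quantitative Finance*, 18, 933–949.

Jacod, J., and P. Protter (2011): *Discretization of Processes*. Springer.

Jacod, J., and M. Rosenbaum (2013): "Quarticity and Other Functionals of Volatility: Efficient Estimation," *Annals of Statistics*, 41, 1462–1484.

Jacod, J., and M. Rosenbaum (2015): "Estimation of Volatility Functionals: The Case of a $\sqrt n$ Window," in *Large Deviations and Asymptotic Methods in Finance*. Springer. arXiv:1212.1997.

Jacod, J., and A. N. Shiryaev (2003): *Limit Theorems for Stochastic Processes*. Springer, second edn.

Kato, T. (1995): *Perturbation Theory for Linear Operators*. Springer.

Koltchinskii, V., and K. Lounici (2016): "Asymptotics and Concentration Bounds for Bilinear Forms of Spectral Projectors of Sample Covariance," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 1976–2013.

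Li, J., and Y. Liu (2021): "Efficient Estimation of Integrated Volatility Functionals under General Volatility Dynamics," *Econometric Theory*, 37, 664–707.

Li, J., Y. Liu, and D. Xiu (2019): "Efficient Estimation of Integrated Volatility Functionals via Multiscale Jackknife," *Annals of Statistics*, 47, 156–176.

McWeeny, R. (1960): "Some Recent Advances in Density Matrix Theory," *Reviews of Modern Physics*, 32, 335–369.

Reiß, M., and L. Winkelmann (2023): "Inference on the Maximal Rank of Time-Varying Covariance Matrices Using High-Frequency Data," *Annals of Statistics*, 51, 791–815.

Renault, E., C. Sarisoy, and B. J. M. Werker (2017): "Efficient Estimation of Integrated Volatility and Related Processes," *Econometric Theory*, 33, 439–478.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

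## Appendix A Mathematical Proofs

We drop the subscript $n$ from $\Delta_n,m_n,k_n,h_n,\ell_n,u_n$ and $\eta_n$ when no confusion can arise.

### Appendix A.1 Proof of Lemma 1

The quantity $\mathrm{osc}(Z,I)\wedge\varepsilon$ is subadditive in $Z$, so sums of regular processes are regular. In case (b), take $\tilde\sigma=0$. The sum in (3) is at most $\varepsilon_n^{2-q}\sum_I\mathrm{osc}(Z,I)^q$, which tends to zero almost surely.

In case (a), $Z$ is the sum of a process of finite variation and a purely discontinuous local martingale with bounded jumps. After stopping, the latter is square integrable. It is then an $L^2$ limit of martingales of finite variation (Dellacherie and Meyer 1982, Chapter VIII). Thus, for each $\epsilon>0$, we can write $Z=Z'+Z''$, where $Z'$ has finite variation and $Z''$ is a martingale with $\mathrm E\|Z''_T\|^2\le\epsilon$. Case (b) applies to $Z'$, and Doob's inequality gives $\mathrm E\sum_I\mathrm{osc}(Z'',I)^2\le16\epsilon$. This proves (3).

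If the last assertion failed, then along a subsequence $\sum_I(\mathrm{osc}(Z,I)\wedge1)^2$ would exceed some $C_n\to\infty$ with probability bounded away from zero. On that event the sum in (3) with $\varepsilon_n=C_n^{-1/2}$ exceeds one, a contradiction. ∎

### Appendix A.2 Proof of Lemma 2

The identity $\Psi(P(x),x)=x$ holds because $x$ commutes with its eigenprojections. Let $\theta$ be the first coordinate of a point of $\mathcal Z_C$, and let $(P(y),y)\in\mathcal Z_C$ satisfy $\|P(y)-\theta\|\le\rho$. The matrix $z=\Psi(\theta,y)$ commutes with every $\theta_p$, and $\|z\|\le\|y\|\le C$.

For a unit vector $w$ in the range of $\theta_p$, we have $\|(\mathbb I-P_p(y))w\|=\|(\theta_p-P_p(y))w\|\le\rho$. Splitting $w$ along the range and kernel of $P_p(y)$ gives
$$\lambda_{g_p}(y)-2C\rho^2\le w^\intercal zw=w^\intercal yw\le\lambda_{g_{p-1}+1}(y)+2C\rho^2.$$
Hence, for all unit vectors $w$ and $w'$ in the ranges of $\theta_p$ and $\theta_{p+1}$,
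$$w^\intercal zw-w'^\intercal zw'\ge1/C-4C\rho^2\ge1/(2C).$$
These inequalities, the norm bound, and commutation with $\theta$ are preserved by convex combinations, so they hold throughout $\mathcal L(\theta)$. They imply $\mathrm{gap}(z)\ge1/(2C)$ and $P(z)=\theta$. In particular, $\nabla\Lambda_p=\theta_p$ on $\mathcal L(\theta)$. Take $\mathcal K=\{z:\|z\|\le C,\ \mathrm{gap}(z)\ge1/(2C)\}$. ∎

### Appendix A.3 Proof of Theorem 1

We first localize and establish three lemmas. Until the last step, $F$ denotes one component.

Fix a member $\tau$ of a common localizing sequence for $b$, $\sigma$, $\tilde\sigma$ and Assumption 2, with flat set $\mathcal Z$. For $t<\tau$ define
$$G_t=\nabla F(c_t),\qquad H_t=\nabla^2F(c_t),\qquad L_t=\partial_\theta\Psi(\theta_t,y_t).$$
Set $b,\sigma,\tilde\sigma,G,H,L$ equal to zero for $t\ge\tau$. These processes are now bounded and progressively measurable, and nothing has changed on $\{\tau>T\}$.

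For any bounded progressively measurable $\phi$, let $\phi^\circ$ equal $\mathrm{av}_{((j-1)\ell,j\ell]}\,\phi$ on $(j\ell,(j+1)\ell]$, and zero on $[0,\ell]$. It is constant on each window and known at the start of that window. For every $q\ge1$,
$$\mathrm E\int_0^T\|\phi_s-\phi_s^\circ\|^q\,ds\to0.\tag{A.1}$$
Indeed, $\phi\mapsto\phi^\circ$ is a contraction of $L^q[0,T]$ that converges to the identity on continuous functions, and hence on all of $L^q[0,T]$. Bounded convergence then gives (A.1). This is the only approximation we use for the irregular coefficients.

Let $Y_i$ be the summand in (4), and put
$$Y_i'=(\Delta_i^nX')(\Delta_i^nX')^\intercal,\qquad\xi_i=Y'_i-\int_{(i-1)\Delta}^{i\Delta}c_s\,ds,\qquad\xi_i^\circ=\sigma^\circ\big(\Delta_i^nW\,\Delta_i^nW^\intercal-\Delta\mathbb I\big)\sigma^{\circ\intercal}.$$
For a block $I$, let $N_I=|I|^{-1}\sum_{i\Delta\in I}\xi_i$, and define $N_I^\circ$ in the same way from $\xi_i^\circ$. Also set
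$$E_I=\widehat c_I-\mathrm{av}_I\,c,\qquad j_I=|I|^{-1}\sum_{i\Delta\in I}\|Y_i-Y_i'\|,$$
so that $\|E_I-N_I\|\le j_I$.

**Lemma 3.** *Under Assumption 1, if $u\asymp\Delta^\varpi$ with $0<\varpi<1/2$, then $\Upsilon_n:=\sum_i\|Y_i-Y'_i\|=o_p(u^{2-\gamma})$.*

*Proof.* By the Burkholder–Davis–Gundy (BDG) inequality and a union bound, $\max_i\|\Delta_i^nX'\|\le u/2$ with probability tending to one. Work on this event, and write $x''=\Delta_i^nX''$. If $\|\Delta_i^nX\|\le u$, then $\|x''\|\le3u/2$ and $\|Y_i-Y'_i\|\le u\|x''\|+\|x''\|^2$. Otherwise $\|x''\|>u/2$ and $\|Y_i-Y_i'\|\le u^2/4$. In both cases $\|Y_i-Y'_i\|\le4u(\|x''\|\wedge u)$. By subadditivity,
$$u^{\gamma-2}\,\Upsilon_n\le4\sum_{s\le T}u^{\gamma-1}\big(\|X_s-X_{s-}\|\wedge u\big).$$
Each term is at most $\|X_s-X_{s-}\|^\gamma\wedge u^\gamma$, so the sum tends to zero by dominated convergence. ∎

**Lemma 4.** *Let $b$ and $\sigma$ be bounded and progressively measurable.*

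*(i) For an $h$-block $I$ and $q\ge2$, $\mathrm E\|N_I\|^q+\mathrm E\|N_I^\circ\|^q\le K_qh^{-q/2}$. This also holds conditionally on $\mathcal F_0$.*

*(ii) For $h\in\{k,2k,4k\}$, $\sum_I\mathrm E\|N_I-N_I^\circ\|^2\to0$, where $I$ runs over the $h$-blocks.*

*(iii) For finitely many $p$, let $G^n_{p,i}$ be uniformly bounded, symmetric, $\mathcal F_{(i-1)\Delta}$-measurable matrices. Suppose their step processes converge in $dt\otimes\mathbb P$-measure to progressively measurable processes $G_p$. Then $(\Delta^{-1/2}\sum_i\langle G^n_{p,i},\xi_i\rangle)_p$ converges stably to a conditionally centered Gaussian vector with covariances $2\int_0^T\mathrm{Tr}(G_pcG_qc)\,ds$.*

*Proof.* Let $w_i$ be the integral $\int\sigma\,dW$ over the $i$th sampling interval, and let $\bar b_i$ be the average of $b$ there. The matrices $w_iw_i^\intercal-\int_{(i-1)\Delta}^{i\Delta}c_sds$ and $\xi_i^\circ$ are martingale differences with $L^q$ norms $O(\Delta)$. The remaining terms in $\xi_i$ have $L^q$ norm $O(\Delta^{3/2})$. Since $h\Delta\le T$, Burkholder's inequality gives (i).

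Next, write $\xi_i-\xi_i^\circ=\xi_i'+\xi_i''$, where
$$\xi_i'=w_iw_i^\intercal-\int_{(i-1)\Delta}^{i\Delta}c_s\,ds-\xi_i^\circ+\Delta\big(b^\circ w_i^\intercal+w_ib^{\circ\intercal}\big),$$
$$\xi_i''=\Delta(\bar b_i-b^\circ)w_i^\intercal+\Delta\,w_i(\bar b_i-b^\circ)^\intercal+\Delta^2\,\bar b_i\bar b_i^\intercal.$$
The $\xi_i'$ are martingale differences. Put
$$\epsilon_i=\sqrt\Delta+\Big(\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}\mathrm E\big(\|\sigma_s-\sigma^\circ_s\|^4+\|b_s-b^\circ_s\|^4\big)\,ds\Big)^{1/4}.$$
Then $\Delta\sum_i\epsilon_i^2\to0$ by (A.1). The BDG inequality gives $\|w_i-\sigma^\circ\Delta_i^nW\|_{L^4}\le K\sqrt\Delta\,\epsilon_i$. By Cauchy–Schwarz,
$$\|\xi_i'\|_{L^2}\le K\Delta\epsilon_i,\qquad\|\xi_i''\|_{L^2}\le K\Delta^{3/2}\epsilon_i.$$
The sum in (ii) is therefore at most $K(h\Delta)^{-2}(\Delta^2+h\Delta^3)\sum_i\epsilon_i^2\le K\Delta\sum_i\epsilon_i^2\to0$.

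The same bounds show that replacing $\xi_i$ by $\xi_i^\circ$ in (iii) has an $L^1$ cost of at most $K(\Delta\sum_i\epsilon_i^2)^{1/2}+K\Delta\sum_i\epsilon_i\to0$. The martingale differences $\Delta^{-1/2}\langle G^n_{p,i},\xi_i^\circ\rangle$ have four properties.

1. Their conditional covariances are $2\Delta\,\mathrm{Tr}(G^n_{p,i}\sigma^\circ\sigma^{\circ\intercal}G^n_{q,i}\sigma^\circ\sigma^{\circ\intercal})$. By (A.1), the sum of these up to any time $t$ converges in probability to $2\int_0^t\mathrm{Tr}(G_pcG_qc)\,ds$.
2. Their fourth moments sum to $O(\Delta)$.
3. They are conditionally uncorrelated with $\Delta_i^nW$, being even functions of it.
4. They are conditionally uncorrelated with the increments of every bounded martingale orthogonal to $W$, being stochastic integrals with respect to $W$.

Under these conditions, Theorem IX.7.28 of Jacod and Shiryaev (2003) gives the stable convergence in (iii). ∎

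Let $\mathcal K'\subset\mathcal U$ be a compact neighborhood of $\mathcal K$, and define the Taylor remainder
$$R(x;e)=\int_0^1(1-z)\,\nabla^2F(x+ze)[e]\,dz.$$

**Lemma 5.** *There is a $\rho_0>0$ such that the following holds on $\{\tau>T\}$. For $a\in[0,T]$ and an interval $I\subset[0,T]$, put*
$$x_s=\Psi(\theta_a,y_s),\qquad D_s=c_s-x_s,\qquad o_I=\sup_{s\in I}\|\theta_s-\theta_a\|.$$
*If $o_I\le\rho_0$ and $E\in\mathcal M_d$ satisfies $\|E\|\le\rho_0$, then*
$$F(\mathrm{av}_I\,c+E)-\mathrm{av}_I\,F(c)=\langle G_a,E\rangle+R(\mathrm{av}_I\,x;\ \mathrm{av}_I\,D+E)-\mathrm{av}_I\,R(x;D),\tag{A.2}$$
*and all arguments of $\nabla^2F$ in (A.2) lie in $\mathcal K'$. If only $\|E\|\le\rho_0$ is assumed, then*
$$|F(\mathrm{av}_I\,c+E)-\mathrm{av}_I\,F(c)|\le K\big(\|E\|+o_I^2\wedge1\big).\tag{A.3}$$
*Also, on every path, $\|G_s-G_a\|\le K\|\theta_s-\theta_a\|$ for $s,a<\tau$.*

*Proof.* Since $\Psi$ is $C^1$, $\|D_s\|\le K\|\theta_s-\theta_a\|$. If $o_I\le\rho$, then $c_a$, all $x_s$ with $s\in I$, and $\mathrm{av}_I\,x$ lie in $\mathcal L(\theta_a)$. On this convex set $\nabla F=G_a$, so $F$ is affine there and
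$$F(\mathrm{av}_I\,x)=\mathrm{av}_I\,F(x).$$
Expand $F(\mathrm{av}_I\,c+E)$ around $\mathrm{av}_I\,x$, and $F(c_s)$ around $x_s$. For small $\rho_0$ the segments involved lie in $\mathcal K'$. On subtracting, the terms of order zero and the terms $\langle G_a,\mathrm{av}_I\,D\rangle$ cancel. This gives (A.2), and hence (A.3) when $o_I\le\rho_0$. When $o_I>\rho_0$, (A.3) follows from the local boundedness of $F$.

Finally, if $\|\theta_s-\theta_a\|\le\rho_0$, then $G_s-G_a=\nabla F(x_s+D_s)-\nabla F(x_s)$, which gives the last bound. Otherwise that bound follows from the boundedness of $G$. ∎

We now prove the theorem. By Lemma 3 and (5), $\Upsilon_n=o_p(m\Delta)$, and $m\Delta=o(\sqrt\Delta)$. Choose a deterministic $\varepsilon_n\to0$ such that $\mathbb P(\Upsilon_n>\varepsilon_nm\Delta)\to0$. Let $\Omega_n$ be the event on which:

- $\tau>T$ and $\Upsilon_n\le\varepsilon_nm\Delta$;
- $\|N_I\|$ and $\|N_I^\circ\|$ are at most $m^{-2/5}$ for all blocks of sizes $m$, $k$, $2k$ and $4k$;
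- $\int\tilde\sigma\,dW$ and $\int\tilde\sigma^\circ dW$ oscillate by at most $m^{-2/5}$ on each window and on the interval after the last window.

Lemma 4(i), the BDG inequality and union bounds give $\mathbb P(\{\tau>T\}\setminus\Omega_n)\to0$. On $\Omega_n$ we have $\max_I\|E_I\|\le m^{-2/5}+\varepsilon_n$. Below, $n$ is large, and pathwise bounds and limits in probability are understood in restriction to $\Omega_n$. Expectations are unrestricted.

For a window $B=(a,a+\ell]$ and $s\in B$, write
$$\mu_B=\mathrm{av}_B\,F(c),\qquad\zeta_B=\mathrm{osc}(Z,B),\qquad M_s=\int_a^s\tilde\sigma\,dW,\qquad M_s^\circ=\tilde\sigma^\circ(W_s-W_a).$$
Call $B$ *good* if $\zeta_B^2\le\eta$, and *bad* otherwise. By (3),
$$\sum_{B\text{ good}}\zeta_B^2+\eta\cdot\#\{B\text{ bad}\}=\sum_B(\zeta_B\wedge\sqrt\eta)^2\xrightarrow{p}0.\tag{A.4}$$

**1) The short blocks.** For an $m$-block $I$, apply (A.3) with its left endpoint as the reference time:
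$$|F(\widehat c_I)-\mathrm{av}_I\,F(c)|\le K\big(m^{-2/5}+j_I+(\mathrm{osc}(Z,I)\wedge1)^2\big).\tag{A.5}$$
Let $s_B$ be the average of $j_I+(\mathrm{osc}(Z,I)\wedge1)^2$ over the $m$-blocks in $B$. By Lemma 1,
$$\sum_Bs_B\le\frac{\Upsilon_n}{\ell}+\frac m{4k}\,O_p(1)\xrightarrow{p}0,\qquad|A_B(m)-\mu_B|\le K(m^{-2/5}+s_B).\tag{A.6}$$
Bound (A.5) also shows that the last sum in (7) differs from the integral of $F(c)$ after the last window by at most
$$K\big(\ell m^{-2/5}+\Upsilon_n+m\Delta\,O_p(1)\big)=o_p(\sqrt\Delta).\tag{A.7}$$

**2) The effect of clipping.** In the rest of the proof, $I\subset B$ denotes a block of size $k$, $2k$ or $4k$. For these blocks $j_I\le4s_B$, so (A.3) gives $|J_B-\mu_B|\le K(m^{-2/5}+s_B+\zeta_B^2)$. Since $m^{-2/5}=o(\eta)$, this and (A.6) yield
$$|J_B^*-J_B|=\big(|J_B-A_B(m)|-\eta\big)^+\le K(s_B+\zeta_B^2).$$
On the other hand, $|J_B^*-\mu_B|\le\eta+|A_B(m)-\mu_B|\le2\eta+Ks_B$. Use the first bound on good windows and the second on bad windows. By (A.4) and (A.6),
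$$\sum_{B\text{ good}}|J_B^*-J_B|+\sum_{B\text{ bad}}|J_B^*-\mu_B|\xrightarrow{p}0.\tag{A.8}$$

**3) Expansion on good windows.** For quantities $\phi_I$ indexed by the blocks $I\subset B$, let $\mathbb A\phi_I$ be the combination of their averages at sizes $k,2k,4k$ with weights $-2,5,-2$. If $\phi_I$ is the average of a fixed function over $I$, then $\mathbb A\phi_I$ is its average over $B$.

On a good window, $\sup_{s\in B}\|\theta_s-\theta_a\|\le\sqrt\eta+m^{-2/5}\to0$. Apply (A.2) to each $I\subset B$, always with the left endpoint $a$ of $B$ as the reference time. With $e_I=\mathrm{av}_I\,D+E_I$, we obtain
$$J_B-\mu_B=\langle G_a,E_B\rangle+\mathbb A\,R(\mathrm{av}_I\,x;e_I)-\mathrm{av}_B\,R(x;D).\tag{A.9}$$
For every window, good or bad, define
$$D_s^\circ=L^\circ M_s^\circ,\qquad e_I^\circ=\mathrm{av}_I\,D^\circ+N_I^\circ,\qquad Q_B=\tfrac12\,\mathbb A\,H^\circ[e_I^\circ]-\tfrac12\,\mathrm{av}_B\,H^\circ[D^\circ].$$
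We will show that
$$\sum_{B\text{ good}}\big|J_B-\mu_B-\langle G_a,N_B\rangle-Q_B\big|\xrightarrow{p}0.\tag{A.10}$$

Let $\delta_B=\max_{I\subset B}\|N_I^\circ\|+\sup_{s\in B}\|M_s^\circ\|$. Since $1/k\asymp\ell$, we have $\mathrm E\delta_B^4\le K\ell^2$. Hence $\sum_B\delta_B^2$ and $\ell^{-1}\sum_B\delta_B^4$ are $O_p(1)$. By Cauchy–Schwarz, any uniformly bounded variables $\chi_B\ge0$ satisfy
$$\ell\sum_B\chi_B\xrightarrow{p}0\quad\Longrightarrow\quad\sum_B\delta_B^2\chi_B\xrightarrow{p}0.\tag{A.11}$$
No independence between $\chi_B$ and $\delta_B$ is needed.

We first compare the arguments of the quadratic forms. We have
$$D_s=\widetilde L_s(M_s+Z_s-Z_a),\qquad\widetilde L_s=\int_0^1\partial_\theta\Psi\big(\theta_a+z(\theta_s-\theta_a),y_s\big)\,dz.$$
By uniform continuity, $\widetilde L_s-L_s=o(1)$ uniformly over good windows. Therefore
$$\mathrm{av}_B\|D-D^\circ\|^2\le K\Big(\zeta_B^2+\mathrm{av}_B\|M-M^\circ\|^2+\delta_B^2\big(o(1)+\mathrm{av}_B\|L-L^\circ\|^2\big)\Big).$$
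Sum this over good windows. The first term vanishes by (A.4). The second has expectation at most $K\,\mathrm E\int_0^T\|\tilde\sigma-\tilde\sigma^\circ\|^2ds\to0$. The third vanishes by (A.1) and (A.11). Also, $\|E_I-N_I^\circ\|\le\|N_I-N_I^\circ\|+4s_B$. Lemma 4(ii) and (A.6) now give
$$\sum_{B\text{ good}}d_B^2\xrightarrow{p}0,\qquad d_B^2:=\max_{I\subset B}\|e_I-e_I^\circ\|^2+\mathrm{av}_B\|D-D^\circ\|^2.\tag{A.12}$$

We next compare the Hessians. Set $\chi_B=0$ on bad windows, and on good windows let
$$\chi_B=\max_{I\subset B}\sup_{0\le z\le1}\|\nabla^2F(\mathrm{av}_I\,x+ze_I)-H^\circ\|+\mathrm{av}_B\sup_{0\le z\le1}\|\nabla^2F(x+zD)-H^\circ\|.$$
These variables are uniformly bounded. Uniformly over good windows, $\mathrm{av}_I\,x+ze_I$ is within $o(1)$ of $\mathrm{av}_I\,c$, and $x_s+zD_s$ is within $o(1)$ of $c_s$. Moreover, $\mathrm{av}_I\|c-\mathrm{av}_I\,c\|\le8\,\mathrm{av}_B\|c-c^\circ\|$.

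Let $\omega$ be a nondecreasing concave modulus of continuity of $\nabla^2F$ on $\mathcal K'$. Comparing each Hessian with $H_s=\nabla^2F(c_s)$ and averaging over $s$ gives
$$\chi_B\le K\,\mathrm{av}_B\|H-H^\circ\|+2\,\omega\big(o(1)+8\,\mathrm{av}_B\|c-c^\circ\|\big).$$
By (A.1) and Jensen's inequality, $\ell\sum_B\chi_B\xrightarrow{p}0$.

Finally, for each remainder in (A.9),
$$\big|R(x;e)-\tfrac12H^\circ[e^\circ]\big|\le K\|e-e^\circ\|\big(\|e-e^\circ\|+\|e^\circ\|\big)+\|e^\circ\|^2\sup_{0\le z\le1}\|\nabla^2F(x+ze)-H^\circ\|.$$
The sum in (A.10) is thus at most $K\sum_{B\text{ good}}(s_B+d_B^2+d_B\delta_B+\delta_B^2\chi_B)$. It tends to zero by (A.6), (A.11), (A.12) and Cauchy–Schwarz.

**4) Cancellation of the quadratic terms.** Given $\mathcal F_a$, the coefficients $\sigma^\circ,\tilde\sigma^\circ,L^\circ,H^\circ$ are constant on $B$. The matrix $N_I^\circ$ is even in the Brownian increments after $a$, and $D^\circ$ is odd. The cross term in $H^\circ[e_I^\circ]$ therefore has conditional mean zero.

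For an $h$-block $I=(t,t+h\Delta]\subset B$, $N_I^\circ$ is an average of $h$ conditionally independent, identically distributed, centered matrices. Together with the covariance function of Brownian motion, this gives $\mathcal F_a$-measurable numbers $\pi_1$ and $\pi_2$, the same for all $I\subset B$, such that
$$\mathrm E(H^\circ[N_I^\circ]\mid\mathcal F_a)=\frac{\pi_1}h,\qquad\mathrm E(H^\circ[D_s^\circ]\mid\mathcal F_a)=\pi_2(s-a),\qquad\mathrm E(H^\circ[\mathrm{av}_I\,D^\circ]\mid\mathcal F_a)=\pi_2\Big(t-a+\frac{h\Delta}3\Big).$$
The average of $t-a$ over the $h$-blocks in $B$ is $(\ell-h\Delta)/2$. So the average of $H^\circ[e_I^\circ]$ over these blocks has conditional mean
$$\frac{\pi_1}h+\pi_2\Big(\frac\ell2-\frac{h\Delta}6\Big).$$
The jackknife weights reduce this to $\pi_2\ell/2$, which is also the conditional mean of $\mathrm{av}_B\,H^\circ[D^\circ]$. Thus $\mathrm E(Q_B\mid\mathcal F_a)=0$ exactly. The $Q_B$ are martingale differences, and
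$$\mathrm E\Big(\sum_BQ_B\Big)^2\le K\sum_B\mathrm E\delta_B^4\le K\ell\to0.\tag{A.13}$$

**5) Conclusion.** On $\Omega_n$, $|\langle G_a,N_B\rangle|+|Q_B|\le Km^{-2/5}\le\eta$. By (A.4), the sum of these terms over bad windows tends to zero. Since $\ell\asymp\sqrt\Delta$, combining (A.7), (A.8), (A.10) and (A.13) gives, on $\{\tau>T\}$,
$$\widehat V_n(F)-\int_0^TF(c_s)\,ds=\sum_{B=(a,a+\ell]}\ \sum_{i\Delta\in B}\langle G_a,\xi_i\rangle+o_p(\sqrt\Delta).$$
By the last assertion of Lemma 5, the weights $G_a$ converge to $G_s$ at every continuity point $s\in(0,T)\setminus\{\tau\}$ of $\theta$. Lemma 4(iii) therefore applies, jointly to all components of $F$. On $\{\tau>T\}$ its limit has covariance (8). Since $\mathbb P(\tau>T)$ can be made arbitrarily close to one, the theorem follows. ∎

### Appendix A.4 Proof of Proposition 1

Work on $\Omega_n$, where all $\widehat c_I$ are bounded. Summing over the $m$-blocks and using (A.1),
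$$\sum_I\int_I\|\widehat c_I-c_s\|\,ds\le T\max_I\|E_I\|+2\int_0^T\|c_s-c_s^\circ\|\,ds\xrightarrow{p}0.\tag{A.14}$$
By Lemma 1, only $O_p(1)$ of these blocks have $\mathrm{osc}(Z,I)>\rho_0/2$. Each of them contributes at most $Km\Delta/\eta=o(1)$ to the estimator and to (8). On every other block, Lemma 5 gives $\widehat c_I\in\mathcal K'$, so the block is retained for large $n$. The function $x\mapsto\mathrm{Tr}(\nabla F_p(x)x\nabla F_q(x)x)$ is bounded and uniformly continuous on $\mathcal K'$. The claim follows from (A.14). ∎

### Appendix A.5 Proof of Corollary 1

By Lemma 2, Assumption 2 holds with $\theta_t=P(c_t)$ and $y_t=c_t$. We have $\nabla\Lambda_p=P_p$. The trace $\mathrm{Tr}(P_p(c)\,c\,P_q(c)\,c)$ vanishes for $p\ne q$ and equals $\sum_{j\in S_p}\lambda_j(c)^2$ for $p=q$. Theorem 1 gives the limit.

The boundedness of the $\widehat c_I$ and (A.14) use only Assumption 1 and (5). Since the eigenvalues are continuous on all of $\mathcal M_d$, the variance estimator is consistent. ∎

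### Appendix A.6 Proof of Theorem 2

We begin with an algebraic fact.

**Lemma 6.** *Let $\Pi$ be an orthogonal projection and let $x$ commute with $\Pi$. Suppose $x,A_1,\dots,A_{2\nu-1}$ have norms at most $C$, and put $O_i=\Pi A_i(\mathbb I-\Pi)+(\mathbb I-\Pi)A_i\Pi$. Then, with $K$ depending only on $C$, $d$ and $\nu$,*
$$\big|\mathrm{Tr}\big((\mathrm{Maj}(A_1,\dots,A_{2\nu-1})-\Pi)\,x\big)\big|\le K\Big(\max_i\|O_i\|^2+\max_i\|A_i-\Pi\|^\nu\Big).$$

*Proof.* Use block form with respect to the range and kernel of $\Pi$. Write $A_i=\Pi+D_i+O_i$, where $D_i$ is block diagonal and $\|D_i\|\le\|A_i-\Pi\|$. Expand $\mathrm{Maj}$ in the $O_i$. Terms with exactly one factor $O_i$ are block off-diagonal, so their product with $x$ has trace zero. Terms with two or more such factors are bounded by $K\max_i\|O_i\|^2$.

The remaining term, $\mathrm{Maj}(\Pi+D_1,\dots,\Pi+D_{2\nu-1})$, is block diagonal. On the kernel of $\Pi$, each of its products has at least $\nu$ factors $D_i$. For the range of $\Pi$, note that the products $A_1^S\cdots A_{2\nu-1}^S$ sum to $\mathbb I$ when $S$ runs over all subsets. Hence $\mathbb I-\mathrm{Maj}$ is the sum over $|S|<\nu$, and on the range of $\Pi$ each of these products has at least $\nu$ factors $-D_i$. ∎

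**1) Reductions.** By conditioning on events in $\mathcal F_0$, we may take $C$ deterministic. By stopping the drift, we may take $b$ bounded. Then $\sigma^\intercal c^{-1}b$ is bounded, and Girsanov's theorem gives an equivalent measure under which $X'=X_0+\int\sigma\,dW$ for a new $(\mathcal F_t)$-Brownian motion $W$. Stable convergence and convergence in probability are unaffected by an equivalent change of measure, so we may assume $b=0$. Given $\mathcal F_0$, the increments of $X'$ are then independent centered Gaussian vectors. Write $\mathrm E_0$ for expectation given $\mathcal F_0$.

Put $\delta=(h\Delta)^\alpha$. The choices of $\kappa$ and $\nu$ give
$$h\Delta+\delta^2+h^{-\nu/2}=o(\sqrt\Delta).\tag{A.15}$$
Let $\widehat c\,'_i=\mathrm{av}_{I_i}c+N_{I_i}$ be the untruncated block estimator computed from $X'$. Take $s\in I_j$ and $j-2\nu<i\le j$. For large $n$, the matrix $\mathrm{av}_{I_i}\Psi(P(c_s),c)$, with $\Psi$ as in Lemma 2, lies in $\mathcal L(P(c_s))$ and is within $K\delta$ of $\mathrm{av}_{I_i}c$. Lemma 2 and (1) give
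$$\|P(\widehat c\,'_i)-P(c_s)\|\le K(\|N_{I_i}\|+\delta).\tag{A.16}$$
By Lemma 2, Weyl's inequality and Lemma 4(i), for every $q$ the event
$$\|\widehat c\,'_i\|\le2C,\qquad\mathrm{gap}(\widehat c\,'_i)\ge1/(4C)\tag{A.17}$$
fails with conditional probability at most $K_qh^{-q}$. It therefore holds for all blocks with probability tending to one.

When it does, (1) gives $\|P(\widehat c_i)-P(\widehat c\,'_i)\|\le K\|\widehat c_i-\widehat c\,'_i\|$ for all $i$. Since $\mathrm{Maj}$ is Lipschitz on bounded sets, replacing every $\widehat c_i$ by $\widehat c\,'_i$ changes (10) by at most $K\Upsilon_n$. This is $o_p(\sqrt\Delta)$ by Lemma 3. We make the replacement and drop the primes.

The part of $[0,T]$ omitted in (10) has length $O(h\Delta)$. Hence
$$\check V_{n,p}-\int_0^T\Lambda_p(c_s)\,ds=h\Delta\sum_j\mathrm{Tr}(\widehat G_{p,j}N_{I_j})+\sum_jU_j+o(\sqrt\Delta),\tag{A.18}$$
where
$$U_j=\int_{I_j}\mathrm{Tr}\big((\widehat G_{p,j}-P_p(c_s))\,c_s\big)\,ds.$$

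**2) The linear term.** The matrices $\widehat G_{p,j}$ are bounded and known at the start of $I_j$. Since $\mathrm{Maj}(\Pi,\dots,\Pi)=\Pi$ for a projection $\Pi$, (A.16) shows that their step process converges in measure to $P_p(c)$. Apply Lemma 4(iii) to their symmetric parts. The first term of (A.18), divided by $\sqrt\Delta$, converges stably to $\mathcal W^\lambda_p$, jointly in $p$.

**3) The variance of the remainder.** Lemma 6 and (A.16) give $|U_j|\le Kh\Delta\max_{j-2\nu<i<j}(\|N_{I_i}\|+\delta)^2$. Given $\mathcal F_0$, $U_j$ and $U_{j'}$ are independent when $|j-j'|\ge2\nu$. By Lemma 4(i),
$$\mathrm{Var}\Big(\sum_jU_j\,\Big|\,\mathcal F_0\Big)\le Kh\Delta\,(h^{-2}+\delta^4)=o(\Delta).$$

**4) The mean of the remainder.** Fix $s\in I_j$. Put $\Pi=P_p(c_s)$, and $A_i=\mathrm E_0P_p(\widehat c_i)$ for $j-2\nu<i<j$. The blocks are conditionally independent and $\mathrm{Maj}$ is affine in each argument, so
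$$\mathrm E_0\widehat G_{p,j}=\mathrm{Maj}(A_{j-1},\dots,A_{j-2\nu+1}).$$
By (A.16), $\|A_i-\Pi\|\le K(h^{-1/2}+\delta)$.

The off-diagonal part $O_i$ of $A_i$ satisfies a better bound. For $t\in I_i$, let
$$\Gamma_t=\sum_{q=1}^rP_q(c_s)P_q(c_t),\qquad\text{so that }\|\Gamma_t-\mathbb I\|\le K\delta.$$
Let $\widehat c_i^{\,\sharp}$ be the untruncated estimator on $I_i$ computed from the increments of $\int\Gamma_t\sigma_t\,dW_t$. The integral is well defined because $\Gamma$ is $\mathcal F_0$-measurable. The Itô isometry and Cauchy–Schwarz give $\mathrm E_0\|\widehat c_i-\widehat c_i^{\,\sharp}\|\le K\delta$. By (1) and (A.17),
$$\|A_i-\mathrm E_0P_p(\widehat c_i^{\,\sharp})\|\le K(\delta+h^{-\nu}).$$

The covariance density of the modified increments is
$$\Gamma_tc_t\Gamma_t^\intercal=\sum_{q=1}^rP_q(c_s)\,P_q(c_t)\,c_t\,P_q(c_s),$$
which commutes with $\Pi$. The conditional law of these independent centered Gaussian increments is therefore invariant under the reflection $2\Pi-\mathbb I$. Since $P_p(OxO^\intercal)=OP_p(x)O^\intercal$ for every orthogonal $O$, the matrix $\mathrm E_0P_p(\widehat c_i^{\,\sharp})$ commutes with that reflection. It is thus block diagonal, and $\|O_i\|\le K(\delta+h^{-\nu})$.

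All these bounds are uniform in $j$ and $s$. Lemma 6 with $x=c_s$, together with (A.15), gives
$$\sum_j|\mathrm E_0U_j|\le K(\delta^2+h^{-\nu/2})=o(\sqrt\Delta).$$
Hence $\sum_jU_j=o_p(\sqrt\Delta)$, and (A.18) proves the theorem. ∎

### Appendix A.7 Proof of Proposition 2

Let $g(z)=F(x+zv)$. Changing the signs of $F$ and $V_n$ if necessary, we may assume that for $|z|\le\varepsilon_0$ the matrix $x+zv$ is positive definite and $g''(z)\ge g_*>0$. Put $\Phi(\phi)=\int_0^Tg(\phi(t))\,dt$ and $K_0=g_*T/32$.

Let $\psi_n(t)=a_n\sin(2\pi t/\Delta_n)$, and take a continuous $\phi$ with $\|\phi\|_\infty+a_n\le\varepsilon_0$. The function $\psi_n$ integrates to zero over each sampling interval. So $\phi$, $\phi+\psi_n$ and $\phi-\psi_n$ give the same law to the observations at stage $n$. For large $n$,
$$\Phi(\phi+\psi_n)+\Phi(\phi-\psi_n)-2\Phi(\phi)\ge g_*\int_0^T\psi_n^2\,dt\ge8K_0a_n^2.$$
At least one of the three values of $\Phi$ is therefore at distance $2K_0a_n^2$ or more from a median of $V_n$ under the common law. For the corresponding path $\phi'$,
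$$\max_\pm\ \mathbb P_{\phi'}\big(\pm(V_n-\Phi(\phi'))\ge2K_0a_n^2\big)\ge1/2.\tag{A.19}$$

We iterate this step, starting from $\phi_0=0$. Suppose $\phi_{j-1}$ and radii $\rho_1,\dots,\rho_{j-1}$ have been chosen. Take $n_j$ so large that the step above applies and
$$a_{n_j}\le2^{-j}\min(\varepsilon_0,\rho_1,\dots,\rho_{j-1}).$$
For $j\ge2$, require also $n_j>n_{j-1}$ and $\Delta_{n_j}\le\Delta_{n_{j-1}}/2$. Choose $\phi_j\in\{\phi_{j-1},\ \phi_{j-1}\pm\psi_{n_j}\}$ satisfying (A.19) at $n=n_j$.

At this fixed $n$, the increments are independent nondegenerate Gaussian vectors. Their law is continuous in total variation with respect to the supremum norm of the path, and $\Phi$ is continuous too. Hence there is a $\rho_j>0$ such that every continuous $\phi$ with $\|\phi\|_\infty\le\varepsilon_0$ and $\|\phi-\phi_j\|_\infty\le\rho_j$ satisfies
$$\max_\pm\ \mathbb P_\phi\big(\pm(V_{n_j}-\Phi(\phi))\ge K_0a_{n_j}^2\big)\ge1/2-1/j.$$
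The $\phi_j$ converge uniformly to a continuous $\phi$ with $\|\phi\|_\infty\le\varepsilon_0$ and $\|\phi-\phi_j\|_\infty\le\rho_j$ for every $j$. This proves (11).

If $a_n=\Delta_n^\alpha$, then
$$|\phi(t)-\phi(s)|\le\sum_j\Delta_{n_j}^\alpha\min\big(2,\ 2\pi|t-s|/\Delta_{n_j}\big)\le K|t-s|^\alpha.$$
The last inequality follows by splitting the sum where $\Delta_{n_j}$ falls below $|t-s|$. Both parts are bounded by geometric series. ∎

### Appendix A.8 Proof of Corollary 2

(i) The set $\{x_1>\dots>x_d>0\}$ is convex, so the Hessian of $f$ is nonzero at some point of it. This gives diagonal matrices $x$ and $v$ with $\nabla^2F(x)[v]\ne0$. For small $\varepsilon_0$, the matrices $x+\phi(t)v$ are diagonal with positive, strictly decreasing entries. Apply Proposition 2 with $a_n=\varepsilon_n^{1/4}$, so that $a_n^2/\varepsilon_n\to\infty$.

(ii) Take $x$ diagonal with positive, strictly decreasing entries $x_1,\dots,x_d$. Let $v$ have ones in positions $(g_1,g_1+1)$ and $(g_1+1,g_1)$, and zeros elsewhere. Then
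$$\nabla^2\Lambda_1(x)[v]=\frac2{x_{g_1}-x_{g_1+1}}\ne0.$$
Apply Proposition 2 with $a_n=\Delta_n^\alpha$. For small $\varepsilon_0$, the resulting path satisfies Assumption 4 by (1).

If $\alpha=1/4$, then $a_n^2=\sqrt{\Delta_n}$. A centered Gaussian limit would make the left side of (11) strictly less than 1/2, which is a contradiction. If $\alpha<1/4$, then $a_n^2/\sqrt{\Delta_n}\to\infty$, and (11) rules out an error of order $O_p(\sqrt{\Delta_n})$. ∎
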